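\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{txfonts}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\Fq}{\mathbf{F}_q}
\newcommand{\Leak}{\mathrm{Leak}}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\newcommand{\cI}{\mathcal{I}}

\title{Secure Multiplex Network Coding with\\ Zero Leakage to a Moving Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}

\allowdisplaybreaks

\begin{document}
\maketitle
\thispagestyle{plain}

\begin{abstract}
A delay-free linear network code carrying $n$ symbols per time slot is given, and only the source node may be modified. We ask at what rate a message can be sent with exactly zero leakage to an eavesdropper who knows the precoder and may tap different links in every slot. Over every fixed finite field we construct networks, with one tapped link per slot, in which linear precoders of any length have rate $O(\log n)$, while an explicit nonlinear precoder on a single slot attains the capacity, which is at least $n^{1/3}$. Over large prime fields, with vanishing decoding error, the gap becomes $2$ against almost $n/2$. These networks have exponentially many links. For every network we bound the capacity in terms of the Lov\'asz number of a Cayley graph, and we express the capacity region of secure multiplex coding in terms of the single-message capacity. The total rate $n$ remains achievable.
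\end{abstract}

\section{Introduction}\label{sec1}
Secure network coding \cite{caiyeung11} hides a multicast message from an eavesdropper, Eve, who taps $\mu$ links. The source mixes the message with random symbols, so that only $n-\mu$ of the $n$ symbols delivered per time slot are useful. Secure multiplex coding \cite{kobayashi} recovers the lost rate by letting independent messages randomize one another. Matsumoto and Hayashi \cite{mh11,mh17} realized this idea on top of an existing linear network code. Their scheme applies an invertible linear map, a \emph{precoder}, to the symbols of $m$ time slots.

Two features of \cite{mh11} lead to the question of this paper. The first is its security criterion. Small leakage is accepted in place of zero leakage, by analogy with small and zero decoding error. An appendix of \cite{mh11} then observes that small leakage of a linear precoder is automatically zero. So if Eve stays on the same links for a whole block, linear precoders reach the optimal rate $n-\mu$ with zero leakage. The second feature is that Eve is also allowed to change her links from slot to slot, as can happen when packets are fragmented. This case is analyzed in \cite{mh11} under the assumption that her choices are independent of the precoder.

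An eavesdropper who moves \emph{and} knows the precoder was introduced by Shioji et~al.\ \cite{shioji10}. They proved that the scheme of Silva and Kschischang \cite{silva11} cannot be secure against her on all network codes at once. On the other hand, if the field is large compared with the number of link sets that she can tap, then the one-slot code of \cite{caiyeung11} defeats her at rate $n-\mu$. Between these cases lies a question that does not seem to have been asked. \emph{On a given network code, what rates can be sent with zero leakage to a moving eavesdropper, and do linear precoders attain them?}

Let $C_0$ be the capacity for one message with zero leakage and vanishing decoding error, and let $\Clin$ be the supremum of the rates of linear precoders. The analogy with zero-error coding is exact for $\Clin$, which is the logarithm of the linear Shannon capacity \cite{calderbank93,guruswami21} of a Cayley graph $\Gamma$ defined by the network. We shall show that $C_0$ behaves very differently. Our results are as follows:
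\begin{itemize}
\item Over every fixed field $\Fq$ there are networks with $\mu=1$ and arbitrarily large $n$ in which $\Clin=O(\log n)$ and $C_0\geq n^{1/3}$. We determine $C_0$ exactly in these networks, and attain it by an explicit bijective precoder on one slot, with no decoding error. Here $C_0$ also far exceeds the logarithm of the ordinary Shannon capacity of $\Gamma$, which is $O(\log^2 n)$. A variant has $\Clin\leq q$ and arbitrarily large $C_0$ (Theorem \ref{thm:main}).
\item When $4$ divides $n$, there are networks over odd prime fields $\mathbf{F}_p$ with $\mu=1$ and $\Clin=2$ in which $C_0\to n/2$ as $p\to\infty$ (Theorem \ref{thm:prime}).
\item In every network, $C_0$ is at most the logarithm of the Lov\'asz number of $\Gamma$ (Theorem \ref{thm:bounds}).
\item In every network, independent messages can be sent at total rate $n$ so that each collection of them with rate at most $C_0$ has zero leakage. The same codes give all other collections the smallest possible leakage rate (Theorem \ref{thm:region}).
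\end{itemize}
The networks in the first two items have exponentially many links, which is unavoidable for $\mu=1$ (Remark \ref{rem:links}). For a general network we have only a multi-letter expression for $C_0$.

Nonlinear codes have been used for secrecy before. Stinson and Massey \cite{stinson95} found nonlinear resilient functions that are better than all linear ones of the same length. Our comparison is with linear precoders of \emph{every} length, and the ratio of the rates is unbounded. Cheraghchi et~al.\ \cite{cheraghchi12} used affine extractors against arbitrary linear observations, allowing small nonzero leakage. Cai and Hayashi \cite{caihayashi20} studied adaptive eavesdroppers and gave a nonlinear relay code with imperfect secrecy. In the capacity problems that they solved, linear codes are optimal. Techniques borrowed from other work are credited where they are used.

Section \ref{sec2} fixes the model and the notation. Section \ref{sec3} states general bounds, describes and analyzes the nonlinear precoders, and then derives the capacity region. Section \ref{sec4} gives concluding remarks.

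\section{Preliminary}\label{sec2}
\subsection{Model of network coding}
Let $p$ be the characteristic of $\Fq$. All logarithms, including those in entropy and mutual information, have base $q$.

We consider single source multicast with a fixed linear network code without delay. In slot $t$ the source emits $X_t\in\Fq^n$, and a link with coding vector $a\in\Fq^n$ carries $a\cdot X_t$. Every receiver recovers $X_t$, so the coding vectors span $\Fq^n$. Conversely, every spanning set occurs in some network. Indeed, the source can send $n$ independent combinations from the set to a relay, which puts each combination in the set on a link of its own. A block of $m$ slots is written as $X=(X_1,\ldots,X_m)$.

Let $1\leq\mu\leq n$, and let $\mathcal{B}$ be the set of $\mu\times n$ matrices whose rows are coding vectors. Let $\mathcal{B}_m$ be the set of block diagonal matrices with $m$ blocks from $\mathcal{B}$. Define
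\[
A=\bigcup_{b\in\mathcal{B}}(\textrm{row space of }b)\subseteq\Fq^n .
\]
The union of the row spaces of the matrices in $\mathcal{B}_m$ is $A^m$.

Eve knows the encoder. In slot $t$ she chooses $b_t\in\mathcal{B}$ as a function of her past observations and sees $Z_t=b_tX_t$. Let $Z=(Z_1,\ldots,Z_m)$. For a random variable $S$ jointly distributed with $X$, let $\Leak(S)$ be the maximum of $I(S;Z)$ over her strategies. For each strategy and each $z\in\Fq^{\mu m}$, the choices made along $z$ form a matrix $B_z\in\mathcal{B}_m$ such that
\begin{equation}
Z=z\quad\Longleftrightarrow\quad B_zX=z. \label{eq:adaptive}
\end{equation}

Fix a nontrivial additive character $\chi$ of $\Fq$. The Fourier transform of a distribution $\nu$ is $\hat\nu(a)=\sum_x\nu(x)\chi(a\cdot x)$.

\begin{lemma}\label{lem:zero}
The following are equivalent: (i) $\Leak(S)=0$; (ii) $S$ is independent of $BX$ for each $B\in\mathcal{B}_m$; (iii) $S$ is independent of $a\cdot X$ for each $a\in A^m$.
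\end{lemma}

\noindent\emph{Proof.}
Clearly (i) implies (ii), and (ii) implies (iii). Under (iii), the Fourier transform of the law of $BX$ given $S=s$ does not depend on $s$, which gives (ii). Finally (ii) implies (i) by Eq.\ (\ref{eq:adaptive}), as in \cite[Corollary 1]{caihayashi20}. \qed

\subsection{Two capacities and a Cayley graph}
\begin{definition}\label{def:cap}
Let $C_0$ be the supremum of $I(U;X)/m$ over all $m$ and all finite random variables $U$ and $X\in(\Fq^n)^m$ with $\Leak(U)=0$. Let $\Clin$ be the supremum of $(\dim\mathcal{C})/m$ over all $m$ and all subspaces $\mathcal{C}\subseteq(\Fq^n)^m$ with $\mathcal{C}\cap A^m=\{0\}$.
\end{definition}

Theorem \ref{thm:region} will show that $C_0$ has the operational meaning stated in Section \ref{sec1}. A similar one-shot optimization appears in the study of perfect privacy \cite{rassouli20}.

The meaning of $\Clin$ is as follows. With a linear precoder, a uniform message $S\in\Fq^k$ is a linear function of $X$, and its components span a $k$-dimensional space $\mathcal{C}$ of linear forms. If $\mathcal{C}$ contains a nonzero vector of $A^m$, then Eve can learn a nontrivial linear combination of these components, so $\Leak(S)\geq1$. Otherwise $\Leak(S)=0$ for uniform $X$, by Lemma \ref{lem:zero}. Thus $\Clin$ is the supremum of the rates of linear precoders, under the zero leakage criterion and also under the small leakage criterion of \cite{mh11}. In particular $\Clin\leq C_0$.

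Let $\Gamma$ be the graph on $\Fq^n$ in which distinct $x$ and $y$ are adjacent if $x-y\in A$. The subspaces in Definition \ref{def:cap} are exactly the linear independent sets in the $m$-th strong power of $\Gamma$. So $q^{\Clin}$ is the linear Shannon capacity of $\Gamma$, a notion studied in \cite{calderbank93,guruswami21} for $n=1$. We write $\Theta(\Gamma)$ for the Shannon capacity and $\vartheta(\Gamma)$ for the Lov\'asz number \cite{lovasz79}.

\section{Construction of zero-leakage network coding}\label{sec3}
\subsection{Bounds on the capacities}
The next theorem collects the bounds that we need. Its first part extends the linear programming bound for designs \cite{delsarte73} to arbitrary stochastic encoders. Its last part uses the polynomial method, as do \cite{guruswami21,haemers79}.

\begin{theorem}\label{thm:bounds}
The following hold for every network and every $\mu$.
\begin{enumerate}
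\item If $\nu$ is a distribution on $\Fq^n$ and $\hat\nu$ vanishes outside $A$, then $C_0\leq-\log\nu(0)$. In particular, $C_0\leq\log\vartheta(\Gamma)$, and $C_0\leq k$ whenever $A$ contains a subspace of codimension $k$.
\item If $N$ is a random vector in $\Fq^n$ and $a\cdot N$ is uniform for every nonzero $a\in A$, then $C_0\geq n-H(N)$.
\item If a polynomial $f$ over $\Fq$ has $f(0)=1$ and vanishes on $\Fq^n\setminus A$, then
\[
\Clin\leq\frac{\deg f}{q-1},\qquad \Theta(\Gamma)\leq(n+1)^{\deg f}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:a}. If $A=\Fq^n$, then $C_0=0$. So no precoder of positive rate, linear or not, has zero leakage on all network codes at once. This extends the impossibility result of \cite{shioji10}, and it is the reason for fixing the network code.

\begin{remark}
The capacity can be irrational even without coding at intermediate nodes. Take $n\geq2$ parallel binary links and $\mu=2$, and suppose that a Hadamard matrix of order $n+1$ exists. Normalize its first column to be all ones, delete that column, and let $N$ be a uniformly chosen row, written in binary. Also let
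\[
\nu(x)=\frac{1}{2^n(n+1)}\Bigl(1+\sum_{i=1}^n(-1)^{x_i}\Bigr)^2 .
\]
Since $A$ consists of the vectors of weight at most two, parts 1 and 2 apply and give $C_0=n-\log_2(n+1)$. For example, $C_0=11-\log_2 12$ for eleven links, whereas $n-\mu=9$.
\end{remark}

\subsection{Description of the proposed scheme}\label{sec32}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\Fq$ be any finite field, and let $\mu=1$.
\begin{enumerate}
\item[(a)] For every $k=p^L$ with $L\geq1$, there is a network with $k<n\leq k^3$ in which
\[
C_0=k,\qquad \Clin\leq1+qL,
\]
and $\log\Theta(\Gamma)\leq(q-1)(1+qL)\log(n+1)$.
\item[(b)] For every $k\geq1$, there is a network in which $C_0=k$ and $\Clin\leq q$.
\end{enumerate}
In both cases the rate $k$ is attained, with zero leakage and zero decoding error, by a bijective precoder on one slot. The precoder and its inverse take a number of field operations polynomial in $n$.
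\end{theorem}

The precoder maps a message $s\in\Fq^k$ and a uniform random vector $r\in\Fq^{n-k}$ to
\begin{equation}
X=(s+\phi(r),\,r). \label{eq:precoder}
\end{equation}
This is a bijection for any map $\phi$, and the receivers decode by one subtraction. We build $\phi$ from pieces called cells.

Let $M\geq0$, and let $d\geq1$ be a power of $p$. We compute in the ring $\Fq[\xi]/(\xi^{d+1})$, and write $[\xi^i]w$ for the coefficient of $\xi^i$ in $w$. For $x,y\in\Fq^d$ put
\[
x(\xi)=1+\sum_{i=1}^dx_i\xi^i,\qquad
\langle y,w\rangle=\sum_{i=1}^dy_i\,[\xi^i]w .
\]
A \emph{cell of type $(M,d)$} has its own $1+2Md$ input symbols, namely $\lambda\in\Fq$ and $x_j,y_j\in\Fq^d$ for $j=1,\ldots,M$. Its outputs are
\begin{align*}
\psi_0&=[\xi^d]\prod_{j=1}^Mx_j(\xi),\\
\psi_j&=\bigl\langle y_j,\ (1+\lambda\xi)^{-1}x_j(\xi)\bigr\rangle
\qquad(1\leq j\leq M).
\end{align*}
Each cell comes with fixed vectors $\omega_0,\ldots,\omega_M\in\Fq^k$. The vector $r$ is the concatenation of the inputs of all cells, and $\phi(r)$ is the sum over all cells of $\sum_{j=0}^M\psi_j\omega_j$.

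Let $e_1,\ldots,e_k$ be the standard basis of $\Fq^k$. We use the following cells.
\begin{itemize}
\item For (a), there is a cell $(i,l)$ for each $1\leq i\leq k$ and $0\leq l<L$. Its type is $(i-1,p^l)$, and its vectors are $\omega_0=e_i$ and $\omega_j=e_j$ for $1\leq j<i$.
\item For (b), there is a cell $i$ for each $1\leq i\leq k$. It has $M=(q^{i-1}-1)/(q-1)$, $d=q^{\max\{i-2,0\}}$ and $\omega_0=e_i$. Its vectors $\omega_1,\ldots,\omega_M$ represent the one-dimensional subspaces of the span of $e_1,\ldots,e_{i-1}$.
\end{itemize}
In case (a), since $L\leq k-1$, we have
\[
n=k+kL+\frac{k(k-1)^2}{p-1}\leq k^3 .
\]
In both cases $\phi$ is evaluated by polynomially many field operations.

Finally we specify the network. Put $N=(\phi(r),r)$. Its coding vectors are all the vectors $a\in\Fq^n$ for which $a\cdot N$ is uniform. Together with $0$ they form a set closed under scalar multiplication, which is therefore $A$. The cells with $i=1$ have $M=0$, and $\phi$ does not depend on their input $\lambda$. Hence $A$ contains every vector that is nonzero at the position of such a $\lambda$, and the coding vectors span $\Fq^n$.

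\subsection{Security analysis of the proposed scheme}\label{sec33}
The precoder is secure on this network by construction. The substance of Theorem \ref{thm:main} is that $A$ is rich enough to defeat all linear precoders. We shall show this by finding a polynomial of low degree that separates $0$ from the complement of $A$. The role of a cell is to expose, through a polynomial of degree at most $q$, information on how many of $M$ given symbols are nonzero.

Consider one cell of type $(M,d)$ with uniform inputs. For $\gamma_0,\ldots,\gamma_M,\alpha\in\Fq$ and $u_j,v_j\in\Fq^d$, define
\begin{align}
\Omega&=\sum_{j=0}^M\gamma_j\psi_j+\alpha\lambda+\sum_{j=1}^M(u_j\cdot x_j+v_j\cdot y_j),\label{eq:omega}\\
g&=\alpha+\sum_{j=1}^M\Bigl(\gamma_j^{q-1}u_{j,1}-\gamma_j^{q-2}\sum_{i=2}^du_{j,i}v_{j,i-1}\Bigr),\label{eq:g}
\end{align}
where $\gamma_j^0=1$. Let $\mathcal{J}=\{j\geq1\mid\gamma_j\neq0\}$ and $h=|\mathcal{J}|$.

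\begin{lemma}\label{lem:cell}
Suppose that $d$ divides $h$, where $h=0$ is allowed, and that
\begin{equation}
\lambda\mapsto\gamma_0\,(h/d)\,\lambda^d+g\lambda \label{eq:map}
\end{equation}
is a permutation of $\Fq$. Then $\Omega$ is uniform on $\Fq$.
\end{lemma}

\noindent\emph{Proof.}
For fixed $\lambda,x_1,\ldots,x_M$, the variable $\Omega$ is an affine function of $y_1,\ldots,y_M$. So it is conditionally uniform, except on the event $\mathcal{E}$ that
\[
\gamma_j\,[\xi^i]\bigl((1+\lambda\xi)^{-1}x_j(\xi)\bigr)+v_{j,i}=0
\]
for all $1\leq j\leq M$ and $1\leq i\leq d$. It suffices to show that $\Omega$ is also uniform given $\mathcal{E}$, and we may assume that $\mathcal{E}$ is nonempty. Then $v_j=0$ for $j\notin\mathcal{J}$, so these indices contribute nothing to Eq.\ (\ref{eq:g}). The event $\mathcal{E}$ says that for all $j\in\mathcal{J}$
\[
x_j(\xi)=(1+\lambda\xi)w_j,\quad\textrm{where } w_j=1-\gamma_j^{-1}\sum_{i=1}^dv_{j,i}\xi^i .
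\]
Condition on $\mathcal{E}$ and on the $x_j$ with $j\notin\mathcal{J}$. Each value of $\lambda$ allows exactly one value of $(x_j:j\in\mathcal{J})$, so $\lambda$ is still uniform. The terms of $\Omega$ containing the $y_j$ cancel. For $j\in\mathcal{J}$ we have
\[
u_j\cdot x_j=\langle u_j,w_j\rangle+\lambda\Bigl(u_{j,1}-\gamma_j^{-1}\sum_{i=2}^du_{j,i}v_{j,i-1}\Bigr).
\]
Therefore $\alpha\lambda+\sum_ju_j\cdot x_j$ equals $g\lambda$ plus a constant.

It remains to evaluate $\psi_0$. We have $\prod_jx_j(\xi)=(1+\lambda\xi)^hw$, where $w$ does not depend on $\lambda$ and has constant term $1$. Since $d$ is a power of $p$,
\[
(1+\lambda\xi)^h=(1+\lambda^d\xi^d)^{h/d}=1+(h/d)\lambda^d\xi^d
\]
modulo $\xi^{d+1}$. So $\psi_0=(h/d)\lambda^d+[\xi^d]w$. Thus $\Omega$ is the value of the map (\ref{eq:map}) plus a constant, and it is uniform. \qed

\medskip
In case (a) we apply Lemma \ref{lem:cell} with $d$ equal to the exact power of $p$ dividing $h$. The idea of detecting a nonzero Hamming weight by one test for each possible valuation comes from the OR reduction of H{\o}yer and \v{S}palek \cite{hoyer05} for quantum circuits.

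\medskip
\noindent\emph{Proof of Theorem \ref{thm:main}.}
Use the precoder (\ref{eq:precoder}) in each slot with an independent $r$. For every nonzero $a\in A^m$, the symbol $a\cdot X$ is uniform given the messages. By Lemma \ref{lem:zero} the leakage is zero, and $C_0\geq k$.

Write a vector of $\Fq^n$ as $a=(c,a')$ with $c\in\Fq^k$. Every vector with $c=0$ lies in $A$, because $r$ is uniform. So $C_0\leq k$ by part 1 of Theorem \ref{thm:bounds}.

Now we bound $\Clin$. The variable $a\cdot N$ is a sum of independent variables of the form (\ref{eq:omega}), one for each cell. Here $\gamma_j=c\cdot\omega_j$, and $\alpha$, $u_j$, $v_j$ are the components of $a'$ at the inputs of that cell. For each cell, Eq.\ (\ref{eq:g}) is a polynomial in $a$ of degree at most $q$ that vanishes at $a=0$. We call it $g_{i,l}$ in case (a) and $g_i$ in case (b).

Suppose that $a\notin A$. Then $c\neq0$. Moreover no cell has a uniform $\Omega$, since otherwise $a\cdot N$ would be uniform. So the hypothesis of Lemma \ref{lem:cell} fails in every cell. Let $i_0$ be the smallest index with $c_{i_0}\neq0$.

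\emph{Case (a).} In the cell $(i,l)$ we have $\gamma_0=c_i$, and $h$ is the Hamming weight of $(c_1,\ldots,c_{i-1})$. For $i=i_0$ we have $h=0$, and the map (\ref{eq:map}) is $\lambda\mapsto g\lambda$. Hence $g_{i_0,l}(a)=0$ for all $l$.

Next let $i>i_0$ and $c_i\neq0$. Then $1\leq h<p^L$, so the exact power $p^l$ dividing $h$ has $l<L$. If $g_{i,l}(a)$ were zero, then the map (\ref{eq:map}) of the cell $(i,l)$ would be a nonzero multiple of $\lambda\mapsto\lambda^{p^l}$, which is a permutation. Hence $g_{i,l}(a)\neq0$ for this $l$. Define
\[
f(a)=1-\sum_{i=1}^kc_i^{q-1}\prod_{l=0}^{L-1}\bigl(1-g_{i,l}(a)^{q-1}\bigr).
\]
For $a\notin A$ we have shown that the summand with $i=i_0$ is $1$ and that all other summands are $0$. So $f$ vanishes outside $A$. Also $f(0)=1$ and $\deg f\leq(q-1)(1+qL)$. Part 3 of Theorem \ref{thm:bounds} gives the bounds on $\Clin$ and $\Theta(\Gamma)$.

\emph{Case (b).} For $i\leq i_0$ we have $h=0$, so $g_i(a)=0$ as above. For $i>i_0$, the form $\omega\mapsto c\cdot\omega$ is nonzero on the span of $e_1,\ldots,e_{i-1}$, and therefore
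\[
h=(q^{i-1}-q^{i-2})/(q-1)=d .
\]
As $d$ is a power of $q$, the map (\ref{eq:map}) is $\lambda\mapsto(c_i+g_i(a))\lambda$. Hence $c_i+g_i(a)=0$. Altogether $\sum_i(c_i+g_i(a))=c_{i_0}\neq0$, and
\[
f(a)=1-\Bigl(\sum_{i=1}^k(c_i+g_i(a))\Bigr)^{q-1}
\]
vanishes outside $A$. Since $f(0)=1$ and $\deg f\leq q(q-1)$, we obtain $\Clin\leq q$. \qed

\begin{remark}\label{rem:links}
In any network, a maximal subspace $\mathcal{C}\subseteq\Fq^n$ with $\mathcal{C}\cap A=\{0\}$ satisfies $\mathcal{C}+A=\Fq^n$. Hence $|A|\geq q^{n-\Clin}$. For $\mu=1$ the network must then have at least $q^{n-\Clin-1}$ links. So exponentially many links are necessary in Theorems \ref{thm:main} and \ref{thm:prime}.
\end{remark}

\subsection{A larger gap over large prime fields}
Over a large prime field there is a simple network in which $\Clin$ is constant and $C_0$ is proportional to $n$. The encoder adds noise whose Fourier transform has small support. Such noise was used for perfect secrecy in relay channels by Vatedka et~al.\ \cite{vatedka15}.

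\begin{theorem}\label{thm:prime}
Let $q=p$ be an odd prime, let $4$ divide $n$, and let $\mu=1$. Let the coding vectors be all nonzero $a\in\mathbf{F}_p^n$ with $\sum_ia_i^2=0$. Then $\Clin=2$ and
\[
\frac n2\bigl(1-\log_p(11n)\bigr)\leq C_0\leq\frac n2 .
\]
\end{theorem}

\noindent\emph{Proof.}
Every element of $\mathbf{F}_p$ is a sum of two squares. Write $-1=\alpha^2+\beta^2$. The vectors $(\pm1,\alpha,\beta,0,\ldots,0)$ and their permutations lie in $A$, so the coding vectors span $\mathbf{F}_p^n$. The direct sum of $n/4$ copies of the plane spanned by $(1,0,\alpha,\beta)$ and $(0,1,\beta,-\alpha)$ is contained in $A$. Hence $C_0\leq n/2$.

The polynomial $1-(\sum_ia_i^2)^{p-1}$ shows that $\Clin\leq2$. Choose $\alpha',\beta'$ so that $-(\alpha'^2+\beta'^2)$ is a nonsquare. Then the plane of the vectors $(x,\alpha'y,\beta'y,0,\ldots,0)$ meets $A$ only in $0$, so $\Clin=2$.

For the lower bound we may assume that $p>11n$. Put $w=\lceil\sqrt{p/n}\,\rceil<p$ and
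\[
\sigma_j=\sqrt{\frac{2}{w+1}}\,\sin\frac{\pi j}{w+1}\qquad(1\leq j\leq w).
\]
Then $\sum_j\sigma_j^2=1$ and $\sum_{j<w}\sigma_j\sigma_{j+1}=\cos(\pi/(w+1))$. Let $N$ have independent components with the distribution
\[
P(x)=\frac1p\Bigl|\sum_{j=1}^w\sigma_j\exp(2\pi\sqrt{-1}\,jx/p)\Bigr|^2 .
\]
The Fourier transform of the law of $N$ is supported on vectors represented by integers with $|a_i|\leq w-1$. A nonzero vector of this kind has $0<\sum_ia_i^2\leq n(w-1)^2<p$, so it is not in $A$. Thus the transform vanishes at all nonzero multiples of any nonzero $a\in A$, and $a\cdot N$ is uniform.

Represent $N_1$ by an integer of absolute value less than $p/2$. From $2\theta^2/\pi^2\leq1-\cos\theta\leq\theta^2/2$ for $|\theta|\leq\pi$, we get
\[
\frac{8\,\mathbf{E}N_1^2}{p^2}\leq1-\mathbf{E}\cos\frac{2\pi N_1}{p}
=1-\cos\frac{\pi}{w+1}\leq\frac{\pi^2n}{2p}.
\]
Add to $N_1$ an independent uniform variable on $[-1/2,1/2]$. The sum has differential entropy $H(N_1)$, so the Gaussian bound gives
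\[
H(N_1)\leq\frac12\log\Bigl(2\pi\mathrm{e}\Bigl(\frac{\pi^2np}{16}+\frac1{12}\Bigr)\Bigr)\leq\frac12\log(11np).
\]
Part 2 of Theorem \ref{thm:bounds} completes the proof. \qed

\subsection{Capacity consideration for multiple messages}\label{sec35}
The above encoders spend at least half of the transmitted symbols on randomness. We now show that, in every network, almost all of this randomness can be replaced by further secret messages. Let $S_i$ be independent and uniform on $\Fq^{k_i}$ for $i=1,\ldots,T$, where $T$ is fixed. For $\cI\subseteq\{1,\ldots,T\}$ we write $S_\cI=(S_i:i\in\cI)$, $k_\cI=\sum_{i\in\cI}k_i$ and $R_\cI=\sum_{i\in\cI}R_i$.

\begin{definition}
Let $\mathcal{P}$ be a family of nonempty subsets of $\{1,\ldots,T\}$. A tuple $(R_1,\ldots,R_T)$ of nonnegative numbers is \emph{achievable with zero leakage on $\mathcal{P}$} if there is a sequence of stochastic encoders and decoders, with lengths $m$ tending to infinity, such that $k_i/m\to R_i$, the decoding error probability for $(S_1,\ldots,S_T)$ tends to zero, and every code has $\Leak(S_\cI)=0$ for all $\cI\in\mathcal{P}$.
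\end{definition}

\begin{theorem}\label{thm:region}
A tuple of nonnegative rates is achievable with zero leakage on $\mathcal{P}$ if and only if
\[
\sum_{i=1}^TR_i\leq n\quad\textrm{and}\quad R_\cI\leq C_0\ \textrm{ for all }\cI\in\mathcal{P}.
\]
The codes can be chosen so that, in addition, every nonempty $\cI$ satisfies
\begin{equation}
\limsup_{m\to\infty}\Leak(S_\cI)/m\leq\max\{0,R_\cI-(n-\mu)\}, \label{eq:rate}
\end{equation}
and $\Leak(S_\cI)\to0$ whenever $R_\cI<n-\mu$.
\end{theorem}

The right hand side of Eq.\ (\ref{eq:rate}) cannot be lowered even if Eve does not move \cite{mh11}. In the network of Theorem \ref{thm:prime} with large $p$, we thus find three different thresholds. They are $2$ for linear precoders, about $n/2$ for zero leakage, and $n-1$ for vanishing leakage.

We need an inner code whose randomness is decodable. The following lemma is proved in Appendix \ref{app:b}.

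\begin{lemma}\label{lem:inner}
Let $0<\delta\leq1$. For an unbounded set of lengths $m$ there is a stochastic encoder $\mathsf{K}$ from $\Fq^{k_Y}\times\Fq^{k_W}$ to $(\Fq^n)^m$ with the following properties. The integers $k_Y$ and $k_W$ are multiples of $\kappa=\lceil\log(nm)\rceil$, and
\[
k_Y\geq m(C_0-\delta),\qquad m(n-\delta)\leq k_Y+k_W\leq mn .
\]
For independent uniform inputs $Y$ and $W$, we have $\Leak(Y)=0$, and $(Y,W)$ is decodable with error probability $\epsilon_m\to0$.
\end{lemma}

The proof of Theorem \ref{thm:region} uses chaining of consecutive blocks, a device familiar from wiretap coding \cite{sasoglu13}. The bounds for $\cI\notin\mathcal{P}$ use a concentration argument in the manner of \cite{goldfeld16}.

\medskip
\noindent\emph{Proof of Theorem \ref{thm:region}.}
If the error probability is $\epsilon$, then Fano's inequality gives $(1-\epsilon)k_\cI-\log2\leq I(S_\cI;X)$. The last quantity is at most $mn$, and it is at most $mC_0$ for $\cI\in\mathcal{P}$. This proves the converse part.

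For the direct part, fix an integer $J\geq1$, put $\delta=1/J$, and take an encoder from Lemma \ref{lem:inner} with large $m$. For uniform $W$ and $B\in\mathcal{B}_m$, the law of $BX$ given $Y=y$ does not depend on $y$. Denote it by $Q_B$.

\emph{Mixing.} Each message will consist of $J$ pieces, and in this proof $k_i$ denotes the length of one piece of $S_i$. Let it be the largest multiple of $\kappa$ not exceeding $m\max\{0,R_i-\delta\}$. Put $k_*=k_Y+k_W$. If $k_\cI>0$, then $k_\cI\leq m(R_\cI-\delta)$, and hence
\begin{equation}
k_*-k_\cI\geq m(n-R_\cI). \label{eq:rest}
\end{equation}
It follows also that $k_\cI\leq k_Y$ for $\cI\in\mathcal{P}$, and that $k_{T+1}=k_*-\sum_{i\leq T}k_i$ is nonnegative. We add a uniform dummy message with pieces of length $k_{T+1}$.

Regard one piece of each of the $T+1$ messages together as a vector of length $k_*/\kappa\leq q^\kappa$ over $\mathbf{F}_{q^\kappa}$. Multiply it by an invertible Vandermonde matrix. Let $W$ be the output of the $k_W/\kappa$ rows with the lowest powers, and let $Y$ be the remaining output. Any set of columns of those rows forms a matrix of full rank. So, given the pieces with indices in $\cI$, the vector $W$ is uniform on a coset of a subspace $V_\cI\subseteq\Fq^{k_W}$ with
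\[
\dim V_\cI=\min\{k_W,\ k_*-k_\cI\}.
\]
In particular $V_\cI$ is the whole space if $k_\cI\leq k_Y$.

\emph{Relabeling.} We claim that for large $m$ there is a permutation $\tau$ of $\Fq^{k_W}$ such that
\begin{align}
&\sum_{w\in V}\mathsf{K}(BX=z\mid y,\tau(w))\nonumber\\
&\qquad\leq(1+1/m)\,|V|\,Q_B(z)+m^3 \label{eq:cover}
\end{align}
for all $\cI$, all cosets $V$ of $V_\cI$, all $B\in\mathcal{B}_m$, and all $y$ and $z$. For a uniformly random $\tau$, the left hand side $\Sigma$ is a sum of $|V|$ samples drawn without replacement from numbers in $[0,1]$ with mean $Q_B(z)$. By \cite[Theorem 4]{hoeffding63}, the expectation of a continuous convex function of $\Sigma$ is at most its value for sampling with replacement. Using $\exp(1/m)-1\leq(1+1/m)/m$, we obtain
\[
\mathbf{E}\exp(\Sigma/m)\leq\exp\bigl((1+1/m)\,|V|\,Q_B(z)/m\bigr).
\]
By the Markov inequality, Eq.\ (\ref{eq:cover}) fails with probability at most $\exp(-m^2)$. There are only $\exp(O(m))$ conditions, so the claim follows.

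\emph{Chaining.} Let $(Y^j,W^j)$ be the result of mixing the $j$-th pieces, for $j=1,\ldots,J$. Let $Y^0$ and $W^{J+1}$ be independent uniform dummies. We send $J+1$ blocks of $m$ slots. In block $j$ the input of $\mathsf{K}$ is
\[
(Y^{j-1},\ \tau(W^j)).
\]
This pair is uniform, so all messages are decoded with error probability at most $(J+1)\epsilon_m$.

\emph{Leakage.} Fix $\cI$ and a strategy of Eve. Let $Z^j$ be her observation in block $j$, and let $Z^{<j}$ be her earlier observations. Let $\mathcal{H}_j$ consist of $S_\cI$, $Y^0$, the first $j-1$ pieces of all $T+1$ messages, and $Z^{<j}$. By the chain rule,
\begin{equation}
I(S_\cI;Z)\leq\sum_{j=1}^{J+1}I(\mathcal{H}_j;Z^j\mid Z^{<j}). \label{eq:chain}
\end{equation}
The blocks before block $j$ do not involve the $j$-th pieces. So given $\mathcal{H}_j$, the input $Y^{j-1}$ is fixed and $W^j$ is uniform on a coset of $V_\cI$, or on the whole space if $j=J+1$. In block $j$ Eve follows a strategy determined by $Z^{<j}$. Let $B_z$ be its matrices in Eq.\ (\ref{eq:adaptive}).

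If $W^j$ is uniform on the whole space, then the conditional law of $Z^j$ is $z\mapsto Q_{B_z}(z)$. This law depends only on $Z^{<j}$, so the $j$-th term of Eq.\ (\ref{eq:chain}) is zero. Therefore $\Leak(S_\cI)=0$ whenever $k_\cI\leq k_Y$, and in particular for all $\cI\in\mathcal{P}$.

Suppose that $k_\cI>k_Y$ and $j\leq J$. By Eqs.\ (\ref{eq:rest}) and (\ref{eq:cover}),
\[
\mathrm{Pr}[Z^j=z\mid\mathcal{H}_j]\leq(1+1/m)Q_{B_z}(z)+m^3q^{-m(n-R_\cI)} .
\]
The right hand side equals $\Lambda\tilde Q(z)$, where $\tilde Q$ is a distribution on $\Fq^{\mu m}$ depending only on $Z^{<j}$, and
\[
\Lambda=1+1/m+m^3q^{m(R_\cI-(n-\mu))}.
\]
So the divergence of the conditional law of $Z^j$ from $\tilde Q$ is at most $\log\Lambda$, and the same bound holds for the $j$-th term of Eq.\ (\ref{eq:chain}). Thus $\Leak(S_\cI)\leq J\log\Lambda$.

The whole code has length $(J+1)m$ and message lengths $Jk_i$. Let $J\to\infty$, choosing $m$ sufficiently large for each $J$. Then the rates tend to $R_i$, the error probability tends to zero, and the bound $J\log\Lambda$ gives the last two assertions. \qed

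\begin{remark}
In the networks of Theorem \ref{thm:main} we may take for $\mathsf{K}$ the precoder (\ref{eq:precoder}) applied to $m$ slots, with $\kappa$ dividing $m$. The permutation $\tau$ was not needed for $\cI\in\mathcal{P}$. Hence in these networks the whole region is achieved by explicit codes with zero leakage on $\mathcal{P}$ and zero decoding error.
\end{remark}

\section{Conclusion}\label{sec4}
Linear precoders are optimal against an eavesdropper who stays on the same links. We have shown that against a moving eavesdropper, on suitable networks over any finite field, their rate is only logarithmic in the zero-leakage capacity. Secure multiplex coding still removes the loss in total rate, with $C_0$ in place of $n-\mu$ as the threshold for zero leakage. We do not know whether $C_0$ can be strictly smaller than $\log\vartheta(\Gamma)$, nor whether $C_0=\Omega(n)$ and $\Clin=O(1)$ can hold together over a fixed field.

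\appendices
\section{Proof of Theorem \ref{thm:bounds}}\label{app:a}
\emph{Part 1.} Let $\Leak(U)=0$, and let $N'$ have the law $\nu^m$ and be independent of $(U,X)$. Consider the Fourier transform of the law of $X+N'$ given $U=u$. Outside $A^m$ it vanishes, and on $A^m$ it does not depend on $u$, by Lemma \ref{lem:zero}. So this law is a distribution $Q$ common to all $u$. Since $Q(x)\geq\nu(0)^mP_{X|U}(x|u)$, we have
\[
I(U;X)\leq\sum_uP_U(u)D(P_{X|U=u}\|Q)\leq-m\log\nu(0).
\]
If $A$ contains a subspace of codimension $k$, take $\nu$ uniform on its orthogonal complement.

For the bound by $\vartheta$ we use two facts from \cite[Theorems 4 and 8]{lovasz79}. First, the Lov\'asz number of a graph is the largest sum of the entries of a positive semidefinite matrix of trace one that vanishes on the edges. Second, the Lov\'asz numbers of a vertex-transitive graph and of its complement multiply to the number of vertices. Average an optimal matrix for the complement $\bar\Gamma$ over all translations. The result has entries $q^{-n}\beta(x-y)$, where $\beta$ is a positive definite function supported on $A$, with $\beta(0)=1$ and $\sum_a\beta(a)=\vartheta(\bar\Gamma)$. Hence $\beta=\hat\nu$ for a distribution $\nu$, and
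\[
\nu(0)=q^{-n}\vartheta(\bar\Gamma)=1/\vartheta(\Gamma).
\]

\emph{Part 2.} Let $U$ be uniform on $\Fq^n$ and independent of $N$, and put $X=U+N$. Then $\Leak(U)=0$ by Lemma \ref{lem:zero}, and $I(U;X)=n-H(N)$.

\emph{Part 3.} If $\mathcal{C}\cap A^m=\{0\}$, then
\[
\sum_{(a_1,\ldots,a_m)\in\mathcal{C}}\ \prod_{t=1}^mf(a_t)=f(0)^m=1 .
\]
A polynomial in $s$ variables of degree less than $s(q-1)$ sums to zero over $\Fq^s$, because each of its monomials has an exponent less than $q-1$. Taking coordinates on $\mathcal{C}$, we conclude that $m\deg f\geq(q-1)\dim\mathcal{C}$.

The matrix $(f(x-y))_{x,y}$ has ones on the diagonal and zeros at distinct nonadjacent pairs. By Haemers' bound \cite{haemers79}, its rank is at least $\Theta(\Gamma)$. Each of its columns is a polynomial in $x$ of degree at most $\deg f$, so its rank is at most $(n+1)^{\deg f}$. \qed

\section{Proof of Lemma \ref{lem:inner}}\label{app:b}
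Choose $(U,X')$ on $m_0$ slots with $\Leak(U)=0$ and $I(U;X')>m_0(C_0-\delta/2)$. Let $G$ be uniform on $(\Fq^n)^{m_0}$ and independent of $(U,X')$. The three nonnegative numbers
\begin{align*}
I(U;X'+G\mid G)&=I(U;X'),\\
I(G;X'+G)&=nm_0-H(X')
\end{align*}
and $H(X'|U)$ have sum $nm_0$. Put $m=lm_0$. Multiply the three numbers by $(1-\delta/(2n))\,l$, and round down to multiples of $\kappa$. Call the results $k_Y$, $k'$ and $k''$, and let $k_W=k'+k''$. The required inequalities hold for large $l$.

Draw codewords $u(y)$ for $y\in\Fq^{k_Y}$ and $g(w')$ for $w'\in\Fq^{k'}$ independently from $P_U^l$ and $P_G^l$. Given $y$, let $\bar X$ be the output of the memoryless channel $P_{X'|U}$ with input $u(y)$, and put
\[
X=\bar X+g(w').
\]
This is a random code for a multiple access channel. The receiver decodes $w'$ first and then $y$. The average error probability tends to zero \cite[Section 15.3]{cover06}, because each of the two rates is zero or strictly below the corresponding mutual information.

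Also draw a two-universal hash function $F$ from $(\Fq^n)^m$ to $\Fq^{k''}$. Its rate is zero or strictly below $H(X'|U)$. By privacy amplification \cite{bennett95}, the variational distance $\Delta_y$ between the law of $F(\bar X)$ given $y$ and the uniform law tends to zero on average over $y$, the codewords and $F$. Fix the codewords and $F$ so that both the error probability and the average of $\Delta_y$ tend to zero.

For each $y$ there is a coupling of $\bar X$ with a uniform $W''\in\Fq^{k''}$ such that $\mathrm{Pr}[F(\bar X)\neq W'']=\Delta_y$. On input $y$ and $w=(w',w'')$, the encoder $\mathsf{K}$ draws $\bar X$ from this coupling conditioned on $W''=w''$, and sends $\bar X+g(w')$. The receiver decodes $(y,w')$ and estimates $w''$ by $F(X-g(w'))$. For uniform inputs the error probability tends to zero.

For uniform $W$ and any $y$, the vector $\bar X$ has exactly its original product law and is independent of $W'$. For $B\in\mathcal{B}_m$, the vector $B\bar X$ therefore consists of $l$ independent parts, whose laws do not depend on $u(y)$ because $\Leak(U)=0$. So the law of $BX=B\bar X+Bg(W')$ does not depend on $y$, and $\Leak(Y)=0$ by Lemma \ref{lem:zero}. \qed

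\end{document}
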